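# The resolution limit for steep mode curves under normal measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to tell conditional mode curves apart when the curves are steep and the covariate is measured with error. The data follow $Y=\theta m(X)+\epsilon$ with $\theta\to\infty$. The covariate is bounded, the measurement error distributions are known and have all moments, and inference concerns an interval on which the smooth function $m$ avoids its critical and endpoint values. Competing models may be arbitrarily heteroscedastic, but the second derivatives of their mode and antimode curves obey a bound of order $o(\theta^2)$.

For normal measurement error and residuals that are a mixture of $N\ge2$ sufficiently narrow normal components, the sample size needed to certify $N$ modes has exact order $\theta^{4N}$. Linear deconvolution estimators of the joint density need $\log n$ of order at least $\theta^2$ to be uniformly consistent. For other smooth multimodal residual densities that are determined by their moments, a truncated moment problem gives the exponent, apart from a null set of moment vectors. One bandwidth-free confidence set, valid in finite samples, attains these orders with or without error in the response. For nondegenerate normal mixture residuals and $n=\theta^r$ with $r$ large, it locates the modes within order $r^{-1/2}$, and no valid confidence set does better.

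**MSC:** Primary 62G08; secondary 62G10, 62G15, 62G20.

**Keywords:** Confidence set, deconvolution, local mode, moment problem, super-resolution.

## 1. Introduction

When a response $Y$ can follow several regimes at the same value of a predictor $X$, the local modes of the conditional distribution reveal structure that its mean and quantiles conceal (Einbeck and Tutz, 2006; Chen et al., 2016). Zhou and Huang (2016) extended this form of regression to an error-prone predictor by locating the modes of deconvoluting kernel estimators. In their Section 6 they reported that two mode curves are much harder to separate when they are steep than when they are flat, even if the vertical gap and the scatter are the same. They also left open the choice of bandwidths suited to modes and the treatment of an error-prone response.

Their observation leads to a basic question: how many observations does it take to know how many curves there are? Under normal measurement error, kernel estimators have a horizontal resolution of order $(\log n)^{-1/2}$ (Carroll and Hall, 1988; Fan and Truong, 1993). Two curves of slope $\theta$ are at a horizontal distance of order $1/\theta$. This suggests that $n$ must be exponential in $\theta^2$.

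We show that the required sample size is polynomial, and we find its exact order. We assume a bounded covariate, known error distributions, a smooth trend away from its critical and endpoint values, and an $o(\theta^2)$ bound on the second derivatives of competing curves. Under normal measurement error, $N$ curves with sufficiently narrow normal scatter can then be certified when $n/\theta^{4N}\to\infty$, and no test can certify them when $n/\theta^{4N}\to0$. Equivalently, two curves of fixed slope, with scatter proportional to their gap, can be resolved down to a gap of order $n^{-1/8}$. More generally, a polynomial sample size reveals finitely many moments of the residual, and these moments govern what can be learned about its modes.

Several ingredients are classical.

- Bounding the number of modes by inverting a Kolmogorov-type neighborhood is due to Hartigan and Hartigan (1985) and Donoho (1988).
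- Unbiased polynomial corrections appear in Stefanski (1989), and conditioning on the response in measurement error models appears in Carroll and Li (1992).
- Moment problems under shape constraints go back to Johnson and Rogers (1951) and Mallows (1956).
- That positivity can yield super-resolution is known from Donoho et al. (1992).

The closest quantitative results concern distributions with finitely many atoms (Heinrich and Kahn, 2018; Wu and Yang, 2020; Gassiat and Naulet, 2026), and we borrow the device of moment matching from this literature. In particular, Kulaitis, Munk and Werner (2021) found a fourth-root resolution limit for testing one point source against two. Nonparametric inference on modes in density deconvolution was developed for ordinary smooth errors by Schmidt-Hieber, Munk and Dümbgen (2013) and Eckle, Bissantz and Dette (2017). In our problem the error may be normal and the hypothesis ranges over unknown curves. Moreover, the shape constraint acts vertically while the covariate error acts horizontally.

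Section 2 describes the confidence set, and Section 3 presents the upper and lower bounds. Section 4 gives two illustrations, and Section 5 discusses limitations. Conditions and proofs are in the appendices.

## 2. Confidence sets for local modes

### 2.1. Data and measurement error model

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, where $X$ takes values in a known compact interval $\mathscr X$. One observes
$$W_i=X_i+U_i,\qquad Z_i=Y_i+V_i .$$
Here $U$, $V$ and $(X,Y)$ are mutually independent. The distributions of $U$ and $V$ are known and have finite moments of all orders. Taking $V=0$ gives the observation scheme of Zhou and Huang (2016).

We write $Q$ for a distribution of $(X,Y)$ on $\mathscr X\times\mathbb R$, and also for the probability it induces on the data. Inference concerns a compact interval $J\subset\mathscr X$ of positive length.

### 2.2. Turning curves

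For $K\ge1$, let $\mathscr C_K$ be the compact set of vectors $c=(c_1,\ldots,c_{2K-1})$ with $-\infty\le c_1\le\cdots\le c_{2K-1}\le\infty$. Put $c_0=-\infty$ and $c_{2K}=\infty$. Entries with odd indices represent modes, and those with even indices represent antimodes.

**Definition 2.1.** A probability distribution on $\mathbb R$ belongs to $\mathscr U(c)$ if, apart from possible atoms at $c_1,c_3,\ldots,c_{2K-1}$, it has a density that is nondecreasing on $(c_{i-1},c_i)$ for odd $i$ and nonincreasing there for even $i$.

A density is *nondegenerate with turning points* $c$ if it is positive and infinitely differentiable, its derivative vanishes exactly at $c_1<\cdots<c_{2K-1}$, and its second derivative is nonzero at these points.

Fix $L>0$. Let $\mathscr A_K$ be the set of maps $a:J\to\mathscr C_K$ whose components are real-valued and have $L$-Lipschitz derivatives. We say that $Q$ has *turning curves* $a$ if the distribution of $Y$ given $X=x$ belongs to $\mathscr U\{a(x)\}$ for $Q$-almost every $x\in J$.

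Let $H_K$ be the set of all $Q$ that have turning curves in $\mathscr A_K$. These hypotheses increase with $K$. They place no condition on the distribution of $X$, and no continuity condition on the conditional distributions. By *certifying* $K+1$ modes we mean rejecting $H_K$.

A random subset of $\mathscr A_K$ is *valid* if it contains $a$ with $Q$-probability at least $1-\alpha$ whenever $Q$ has turning curves $a\in\mathscr A_K$. The level $\alpha\in(0,1)$ is fixed throughout.

### 2.3. The corrected moment region

Let $A_j$ be the polynomial of degree $j$ satisfying $EA_j(x+U)=x^j$, and put $v_j=\sup_{x\in\mathscr X}\{EA_j^2(x+U)\}^{1/2}$. Define
$$\hat F_j(z)=\frac1n\sum_{i=1}^nA_j(W_i)I(Z_i\le z),\qquad F^Q_j(z)=E_Q\{X^jI(Z\le z)\},$$
and
$$d(F,\tilde F)=\sum_{j\ge0}\frac{\|F_j-\tilde F_j\|_\infty}{2^{j+1}v_j},\qquad \mathscr R_n=\Big\{Q:\ d(\hat F,F^Q)\le\frac4{\alpha\sqrt n}\Big\}.$$
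Our confidence set $\hat{\mathscr A}_K$ consists of all $a\in\mathscr A_K$ that are turning curves of some $Q\in\mathscr R_n$. Our lower confidence bound for the number of modes is
$$\hat K=\inf\{K:\hat{\mathscr A}_K\ne\emptyset\}.$$
No bandwidth is involved. Where measurability is in question, probabilities may be read as inner or outer probabilities.

**Lemma 2.1.** *For every $Q$ and $n$, $E_Q\,d(\hat F,F^Q)\le4/\sqrt n$. Hence $\hat{\mathscr A}_K$ is valid, and $Q(\hat K>K)\le\alpha$ for every $Q\in H_K$.*

*Proof.* The function $\hat F_j$ is unbiased for $F_j^Q$. By symmetrization with independent random signs $e_i$,
$$E\|\hat F_j-F_j^Q\|_\infty\le \frac2nE\sup_z\Big|\sum_ie_iA_j(W_i)I(Z_i\le z)\Big|.$$
Given the data, order the terms by $Z_i$. Doob's $L^2$ inequality bounds the right-hand side by $4v_j/\sqrt n$. Sum over $j$ and apply Markov's inequality. ∎

## 3. Asymptotic properties

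### 3.1. Preliminary

Let $P_\theta$ be the distribution, with density $p_\theta$, under which
$$Y=\theta m(X)+\epsilon,\tag{3.1}$$
$X$ has density $f_X$, and $\epsilon$ has density $\nu_x$ given $X=x$. We let $\theta\to\infty$, with $n$ and $L$ depending on $\theta$ and everything else fixed. Coded conditions are listed in Appendix A. The procedure uses neither (3.1) nor any of its ingredients.

The procedure is unaffected by a change of units of the response. Dividing $Y$, $V$ and $L$ by $\theta$ therefore gives an equivalent problem, in which $Y=m(X)+\tau\epsilon$ and $\tau=1/\theta\to0$. In those units the bound on second derivatives may be any fixed number exceeding $\max_J|m''|$.

Informally, given $Y$, the covariate differs from a solution of $\theta m(x)=Y$ by about $-\epsilon/(\theta m')$. The $j$th moment of $\epsilon$ thus affects the distribution of $W$ at order $\theta^{-j}$. This motivates the following definitions.

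Write $\mu_j(G)=\int t^j\,dG$. Let $\mathscr M_k(c)\subset\mathbb R^k$ be the convex set of vectors $(\mu_1(G),\ldots,\mu_k(G))$ with $G\in\mathscr U(c)$.

**Definition 3.1.** Fix $K$, an even $k\ge2$, and a density $\nu$ with finite moments.

- $\Lambda_k(\nu)$ is the set of $c\in\mathscr C_K$ for which some $G\in\mathscr U(c)$ satisfies $\mu_j(G)=\mu_j(\nu)$ for $j<k$ and $\mu_k(G)\le\mu_k(\nu)$.
- $\Lambda^\circ_k(\nu)$ is the set of $c\in\mathscr C_K$ with finite, distinct entries for which $(\mu_1(\nu),\ldots,\mu_k(\nu))$ is an interior point of $\mathscr M_k(c)$.
- The *modal index* $k^*(\nu,K)$ is the smallest even $k$ with $\Lambda_k(\nu)=\emptyset$. When it is finite, we call $\nu$ *generic* if $\Lambda^\circ_{k^*-2}(\nu)\ne\emptyset$.

The sets $\Lambda_k$ decrease with $k$, and $\Lambda_k^\circ\subset\Lambda_k$. The next lemma is proved in Appendix C.

**Lemma 3.1.**

*(a) One always has $\Lambda^\circ_{2K}(\nu)\ne\emptyset$. Hence $k^*\ge2K+2$, and $\nu$ is generic if equality holds.*

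*(b) If $\nu$ is determined by its moments and belongs to no $\mathscr U(c)$ with $c\in\mathscr C_K$, then $k^*<\infty$.*

*(c) For each even $k$, the vectors $(\mu_1(\nu),\ldots,\mu_k(\nu))$ for which $\Lambda_k(\nu)\neq\emptyset$ but $\Lambda_k^\circ(\nu)=\emptyset$ lie in a Lebesgue null set.*

*(d) If $\nu$ is a mixture of $K+1$ normal densities with given positive weights, given distinct means and sufficiently small variances, then $k^*=2K+2$.*

*(e) If $\nu$ has skewness zero and kurtosis below $9/5$, then $k^*(\nu,1)=4$.*

### 3.2. What a polynomial sample size reveals

The first theorem, proved in Appendix D, shows that the procedure extracts the information contained in the first $k$ moments.

**Theorem 3.1.** *Assume (CM), (CP) and (CL), and let $k\ge2$ be even.*

*(a) If $\Lambda_k(\nu_{x_0})=\emptyset$ for some $x_0\in J$, and $n/\theta^{2k}\to\infty$, then $P_\theta(\hat K>K)\to1$.*

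*(b) Suppose that $n\ge\theta^{2k+2}$ and that no vector in any $\Lambda_k(\nu_x)$, $x\in J$, has an infinite entry. Then the distance from $(x,\,a(x)-\theta m(x))$ to the set $\{(x',c):x'\in J,\ c\in\Lambda_k(\nu_{x'})\}$ tends to zero in $P_\theta$-probability, uniformly in $a\in\hat{\mathscr A}_K$ and $x\in J$.*

Part (a) loses no factor, not even a logarithm, although $H_K$ ranges over an infinite-dimensional family of curves. The proof needs only the lower moments locally. The $k$th moment, which is the hardest to estimate, is needed only on average along the curve.

The second theorem, proved in Appendix E, is a converse.

**Theorem 3.2.** *Let $k\ge2$ be even, $x_0\in J$ and $c\in\Lambda^\circ_k(\nu_{x_0})$. Assume (CM), (CP), (CL) and (CU$_{k+2}$). Suppose either that $\epsilon$ is independent of $X$, or that $J$ lies in a sufficiently small fixed neighborhood of $x_0$.*

*For large $\theta$ there is a distribution $Q_\theta$ with turning curves $a_\theta\in\mathscr A_K$ such that $a_\theta(x_0)-\theta m(x_0)\to c$. The $\chi^2$ divergence of the distribution of $(W,Z)$ under $Q_\theta$ from that under $P_\theta$ is $O(\theta^{-2k-4})$.*

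*Consequently, if $n/\theta^{2k+4}\to0$, every level $\alpha$ test of $H_K$ has power at most $\alpha+o(1)$ at $P_\theta$. Every valid confidence set then contains $a_\theta$ with $P_\theta$-probability at least $1-\alpha-o(1)$.*

The density of $Q_\theta$ is smooth on $J\times\mathbb R$, so the bound is not caused by rough competitors.

The two theorems show that information arrives in steps. For example, take $K=1$, $k=2$, normal $U$, and $\epsilon$ independent of $X$. By Johnson and Rogers (1951), $\Lambda_2$ is the closed interval with endpoints $E\epsilon\pm\sqrt3\,\mathrm{sd}(\epsilon)$, and $\Lambda_2^\circ$ is its interior. Throughout the range $\theta^6\le n=o(\theta^8)$, the procedure asymptotically confines the residual mode to this interval, and no valid procedure can rule out an interior value.

### 3.3. The number of modes

Applying Theorem 3.1 with $k=k^*$ and Theorem 3.2 with $k=k^*-2$ gives our main result.

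**Theorem 3.3.** *Assume (CM), (CP) and (CL). Let $x_0\in J$, and suppose that $k^*=k^*(\nu_{x_0},K)$ is finite.*

*(a) If $n/\theta^{2k^*}\to\infty$, then $P_\theta(\hat K>K)\to1$.*

*(b) Suppose also that $\nu_{x_0}$ is generic, that (CU$_{k^*}$) holds, and that either $\epsilon$ is independent of $X$ or $J$ lies in a sufficiently small fixed neighborhood of $x_0$. If $n/\theta^{2k^*}\to0$, then every level $\alpha$ test of $H_K$ has power at most $\alpha+o(1)$ at $P_\theta$.*

Part (b) covers tests designed with full knowledge of $P_\theta$. The exponent does not depend on $V$, so error in the response leaves the order unchanged. Lemma 3.1(a) and (d) give the following special case.

**Corollary 3.1.** *Assume (CM), (CP) and (CL), and let $U$ be normal. Let $\epsilon$ be independent of $X$ and follow a mixture of $N\ge2$ normal distributions with distinct means and sufficiently small variances. Then the sample size needed to reject $H_{N-1}$ has exact order $\theta^{4N}$, in the sense of Theorem 3.3. In the equivalent model $Y=m(X)+\tau\epsilon$, the resolution limit is $\tau\asymp n^{-1/(4N)}$.*

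### 3.4. The location of modes

Let $M(x)$ be the set of conditional modes under $P_\theta$. We measure the uniform error of a set $\mathscr A\subset\mathscr A_K$ by
$$\Delta(\mathscr A)=\sup_{a\in\mathscr A}\sup_{x\in J}\mathrm{Haus}\big(\{a_1(x),a_3(x),\ldots,a_{2K-1}(x)\},\,M(x)\big),$$
where Haus is the Hausdorff distance and $\Delta(\emptyset)=0$.

**Theorem 3.4.** *Assume (CM), (CP) and (CL). Let $\epsilon$ be independent of $X$, with a density $\nu$ that is a finite normal mixture and is nondegenerate with $K$ modes. There are constants $C$ and $r_0$, depending only on $\nu$, such that the following hold for every fixed $r\ge r_0$.*

*(a) If $n\ge\theta^r$, then $P_\theta\{\Delta(\hat{\mathscr A}_K)\le Cr^{-1/2}\}\to1$.*

*(b) If $n\le\theta^r$ and $U$ is normal, then every valid confidence set $\tilde{\mathscr A}$ satisfies*
$$\liminf P_\theta\{\Delta(\tilde{\mathscr A})\ge r^{-1/2}/C\}\ge1-\alpha .$$

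The proof is in Appendix F. In this setting with normal $U$, valid confidence bands can shrink to the mode curves if and only if $\log n/\log\theta\to\infty$.

### 3.5. Linear estimators and the role of the smoothness bound

The last two results are proved in Appendix G. The first covers the joint density estimator (2.3) of Zhou and Huang (2016), with any kernels and any nonrandom bandwidths.

**Theorem 3.5.** *Assume (CM) and (CP), and let $U$ be normal. Let $x_0\in J$ and $y_0=\theta m(x_0)$. Let $\hat p(x)=n^{-1}\sum_i\psi(W_i-x,Z_i)$, where the nonrandom function $\psi$ may depend on $n$ and $P_\theta$. If*
$$\sup_{x\in\mathbb R}E\{\hat p(x)-p_\theta(x,y_0)\}^2\to0,$$
*then $\liminf\theta^{-2}\log n>0$.*

The second shows that the exponent 2 in the condition $L=o(\theta^2)$ cannot be increased.

**Theorem 3.6.** *Assume (CM) and (CP). Let $U$ be normal, and let $\epsilon$ be independent of $X$ with a finite normal mixture distribution. If $L\ge\theta^{2+\eta}$ for some $\eta>0$, and $n$ is bounded by a power of $\theta$, then every level $\alpha$ test of $H_1$ has power at most $\alpha+o(1)$ at $P_\theta$.*

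## 4. Illustrations

### 4.1. A bimodal configuration

Configuration (C2) of Zhou and Huang (2016) has $X$ uniform on $[-2,2]$ and $m(x)=x+x^2$. Its residual is an equal mixture of $N(0,0.5^2)$ and $N(-6,0.5^2)$, which has skewness zero and kurtosis $94.6875/9.25^2\approx1.11$. By Lemma 3.1(e), $k^*=4$.

Conditions (CM) and (CP) hold for every $J\subset(-2,2)$ that contains neither $-1/2$ nor $1$. If the trend is multiplied by $\theta$, the measurement error is normal and (CL) holds, then the sample size needed to certify two modes has exact order $\theta^8$.

### 4.2. Replicate measurements

Lemma 2.1 and Theorem 3.1 use $W$ only through the identity $E\{A_j(W)\mid X,Z\}=X^j$ and the bounds $v_j$. When $m$ is one-to-one, the proof of Theorem 3.1 uses only $j\le k$.

Suppose that $k$ replicates are available that are conditionally independent given $(X,Z)$, with mean $X$ and a known bound on their second moments. The product of $j$ replicates can then replace $A_j(W)$, with the sum defining $d$ stopped at $j=k$. For one-to-one $m$ and the residual of Section 4.1, four such replicates certify two modes once $n/\theta^8\to\infty$. Their error distributions may be unknown and may depend on $X$.

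## 5. Discussion

Steep mode curves are intrinsically harder to resolve under measurement error, but the cost is a power of the slope. The gain over linear deconvolution comes from requiring the fitted object to be a probability distribution with a given shape.

Our results describe the limit $\theta\to\infty$, and they do not address minimax rates at a fixed slope. We have not optimized constants or carried out simulations. For given turning curves, membership in $\hat{\mathscr A}_K$ is a convex feasibility problem, but we do not claim an efficient algorithm for the search over curves.

Three cases remain open. For a single Laplace error the upper bounds hold, but (CU$_4$) fails and we do not claim that the exponent is optimal. Condition (CM) excludes the critical values of the trend. For nongeneric residual densities we have not identified the exact exponent.

## Appendix A: Technical conditions

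**(CM)** The function $m$ is infinitely differentiable on $\mathscr X$. Every $x\in\mathscr X$ with $m(x)\in m(J)$ is an interior point of $\mathscr X$ at which $m'(x)\ne0$.

**(CP)** For all $x$ and $t$, $f_X(x)\nu_x(t)\le\bar f(t)$, where $\bar f$ is bounded and $\int|t|^j\bar f(t)\,dt<\infty$ for all $j\ge0$. For $x$ in a neighborhood of $J$, the functions $f_X(x)$ and $\nu_x(t)$ are positive and infinitely differentiable in $(x,t)$. On that neighborhood, $t\nu_x'(t)<0$ whenever $|t|\ge R_0$, for a constant $R_0$.

**(CL)** $L=o(\theta^2)$ and $L-\theta\max_J|m''|\to\infty$.

**(CU$_j$)** The error $U$ has a positive, $j$ times continuously differentiable density with $\int\{f_U^{(j)}\}^2/f_U<\infty$.

Condition (CM) does not require $m$ to be monotone on $\mathscr X$. Normal and logistic errors satisfy (CU$_j$) for every $j$. An average of three or more independent, identically distributed Laplace errors satisfies (CU$_4$).

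Below, $C$ denotes constants that do not depend on $\theta$.

## Appendix B: Relevant existing results

**(B1)** For a density with finite moments, there is a distribution with $K$ atoms that has the same moments up to order $2K-1$ and a strictly smaller moment of order $2K$. This is Gauss quadrature (Szegő, 1975, Section 3.4).

**(B2)** The mean of an integrable random vector with values in $E\subset\mathbb R^k$ is a convex combination of at most $k+1$ points of $E$ (Richter, 1957).

**(B3)** A subset of $\mathbb R^k$ defined by a first-order formula in polynomial inequalities is semialgebraic, and its boundary has dimension less than $k$ (Bochnak, Coste and Roy, 1998, Chapter 2).

**(B4)** The Hermite polynomials $\mathrm{He}_j$ are orthogonal under the standard normal distribution, with squared norm $j!$. They satisfy $\mathrm{He}_j'=j\,\mathrm{He}_{j-1}$, $e^{us-u^2/2}=\sum_ju^j\mathrm{He}_j(s)/j!$ and $|\mathrm{He}_j(s)|\le2\sqrt{j!}\,e^{s^2/4}$ (Abramowitz and Stegun, 1964, Chapter 22).

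**(B5)** For $j\ge2$ and a smooth function $e$ on $\mathbb R$, $\|e'\|_\infty\le2\|e\|_\infty^{1-1/j}\|e^{(j)}\|_\infty^{1/j}$ (Kolmogorov, 1949).

## Appendix C: The moment problem

### C.1. Structure of $\mathscr U(c)$

Call a distribution *elementary* for $c$ if it is uniform on a bounded interval $[u,v]$ with $c_{i-1}\le u\le c_i\le v\le c_{i+1}$ for some odd $i$. The case $u=v$ is a point mass. Decomposing a density into its upper level sets shows that $\mathscr U(c)$ is the set of mixtures of elementary distributions. By (B2), $\mathscr M_k(c)$ is the convex hull of their moment vectors.

For finite $c$ we record two consequences. First, put $\pi_c(t)=\prod_i(t-c_i)$. For any polynomial $R$,
$$\int(\pi_cR^2)'\,dG\ge0\qquad\text{for all }G\in\mathscr U(c)\text{ for which the integral exists}.\tag{C.1}$$
Indeed, $\pi_c(u)\le0\le\pi_c(v)$ for an elementary interval, and point masses follow by continuity.

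Second, a nonconstant polynomial with nonnegative mean under every elementary distribution has even degree and a positive leading coefficient. To see this, use the intervals $[c_{2K-1},v]$ and $[-v,c_1]$ with $v\to\infty$. In particular, $\mathscr M_k(c)$ lies in no hyperplane, so it has nonempty interior.

**Lemma C.1.** *Let finite measures $G_\theta$ converge vaguely to a probability distribution $G$. Suppose that each $G_\theta$ is a mixture, with nonnegative weights, of members of classes $\mathscr U(c')$, where the vectors $c'$ converge uniformly to $c$ in $\mathscr C_K$. Then $G\in\mathscr U(c)$.*

*Proof.* On a compact subinterval of $(c_{i-1},c_i)$, the distribution functions being mixed are eventually all convex if $i$ is odd, and all concave if $i$ is even. This property survives mixing and vague limits.

It remains to exclude an atom at $c_i$ when $i$ is even and $c_{i-1}<c_i<c_{i+1}$. For small $\eta$, each distribution being mixed eventually has a density on $[c_i-2\eta,c_i+2\eta]$ that first decreases and then increases. On $[c_i-\eta,c_i+\eta]$ this density is at most $\eta^{-1}$ times the mass of the larger interval. The same bound holds for $G_\theta$, so $G$ has no atom at $c_i$. ∎

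### C.2. Concluding Lemma 3.1

(a) Let $G$ be the distribution in (B1). Take its atoms as $c_1,c_3,\ldots$, and take the midpoints between them as $c_2,c_4,\ldots$. Suppose that $c\notin\Lambda^\circ_{2K}(\nu)$. A separating hyperplane gives a nonconstant polynomial $\pi$ of degree at most $2K$, with $\int\pi\nu=0$, whose mean is nonnegative under every elementary distribution.

The leading coefficient of $\pi$ is positive, so (B1) gives $\int\pi\,dG\le0$, with strict inequality if the degree is $2K$. But $\pi\ge0$ at each atom. Hence the degree is below $2K$, and $\pi$ vanishes at all $K$ atoms. Short intervals on either side of an atom show that $\pi'$ vanishes there too. Thus $\pi$ has $2K$ zeros counted with multiplicity, a contradiction.

(b) Otherwise there are $G_k\in\mathscr U(c^{(k)})$ whose moments converge to those of $\nu$. Then $G_k\to\nu$ weakly. Lemma C.1, applied along a subsequence on which $c^{(k)}$ converges, gives a contradiction.

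(c) Let $\Omega$ be the union of the interiors of $\mathscr M_k(c)$ over $c$ with finite, distinct entries. It is open, and it is semialgebraic by (B2) and (B3). Its boundary is therefore null. It suffices to show that the moment vector of $\nu$ lies in $\bar\Omega$ whenever $\Lambda_k(\nu)\ne\emptyset$.

Take $c$ and $G$ as in the definition of $\Lambda_k$. By (B2) we may assume that $G$ is a finite mixture of elementary distributions. Truncating $c$ beyond the support of $G$ makes $c$ finite. Mix into $G$ the uniform distribution on $[c_{2K-1},v]$ with weight $(k+1)\{\mu_k(\nu)-\mu_k(G)\}/v^k$. As $v\to\infty$, the moment vector tends to that of $\nu$.

Finally, shift each $c_i$, and the intervals attached to it, by $i\eta$. This makes the entries distinct and changes the moments by $o(1)$ as $\eta\downarrow0$. Each $\mathscr M_k(c)$ lies in the closure of its interior, so the claim follows.

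(d) Let the means be $t_l$ and the weights $\lambda_l$. Suppose that $\Lambda_{2K+2}\ne\emptyset$ along a sequence of variances tending to zero. By tightness and Lemma C.1, some $G\in\mathscr U(c)$ has the same moments as $\sum_l\lambda_l\delta_{t_l}$ up to order $2K+1$, and no larger moment of order $2K+2$. Then $\int\prod_l(t-t_l)^2dG\le0$, so $G$ is supported on the $t_l$. The lower moments force its weights to be the $\lambda_l$. This is impossible, because $G$ has at most $K$ atoms.

(e) Standardize $\nu$, and let $G\in\mathscr U(c)$ share its first three moments. Here $c$ is necessarily finite. With $R(t)=t^2-3$,
$$(\pi_cR^2)'=5t^4-18t^2+9-4c(t^3-3t).$$
By (C.1), $\mu_4(G)\ge9/5$, so $\Lambda_4(\nu)=\emptyset$. ∎

## Appendix D: Proof of Theorem 3.1

### D.1. Horizontal coordinates

By (CM), there is a compact interval $\mathscr S$, containing $m(J)$ in its interior, over which the solutions of $m(x)=s$ are finitely many smooth functions $g_1(s),\ldots,g_B(s)$ that never coincide. Moreover,
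$$\min_l|x-g_l(s)|\le C|m(x)-s|,\qquad x\in\mathscr X,\ s\in\mathscr S.\tag{D.1}$$
To see this, choose $\mathscr S$ inside a slightly larger interval that is free of critical and endpoint values of $m$. If $m(x)$ lies in the larger interval, then $x=g_l\{m(x)\}$ for some $l$. Otherwise $|m(x)-s|$ is bounded below.

Let $g=g_1$ be the solution whose range $J^+$ contains $J$. We take $J^+$ inside the neighborhood in (CP).

For a point $(x,z)$, put $s=z/\theta$ and $T=z-\theta m(x)$. When $s\in\mathscr S$, also put
$$\xi=g(s),\qquad S=\theta m'(\xi)(\xi-x),\qquad \Pi=\prod_{l\ge2}\Big\{\frac{x-g_l(s)}{\xi-g_l(s)}\Big\}^{k+2}\ge0 .$$
For fixed $z$, both $S$ and $\Pi$ are polynomials in $x$. Taylor expansion gives
$$S=T+O(\theta^{-1})\quad\text{and}\quad\Pi=1+O(\theta^{-1})\qquad\text{when }|x-\xi|=O(\theta^{-1}).\tag{D.2}$$

Let $0\le j\le k$. If the solution nearest to $x$ is $\xi$, then (D.1) gives $|S|\le C|T|$. If it is another solution, then $\Pi\le C\min(1,|T|/\theta)^{k+2}$ and $|S|\le C\theta$. Hence
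$$\Pi|S|^j\le C|T|^j\ \text{ in both cases},\qquad \Pi|S|^j\le C\theta^{-2}|T|^{k+2}\ \text{ in the second case}.\tag{D.3}$$

### D.2. A deterministic lemma

Put $L'=L+\theta(1+\max_J|m''|)$, so that $L'=o(\theta^2)$.

**Lemma D.1.** *Let $I_\theta\subset J$ be intervals of length $\ell$ that shrink to a point $x_*$, with $\theta\ell\to\infty$. Let $Q=Q_\theta$ have turning curves $a_\theta\in\mathscr A_K$, and suppose that*
$$d_\theta:=d(F^Q,F^{P_\theta})=o(\ell\theta^{-k}).$$
*Then, along a subsequence, there are $u_\theta\in I_\theta$ such that $a_\theta(u_\theta)-\theta m(u_\theta)$ converges to a point of $\Lambda_k(\nu_{x_*})$.*

*Proof.* Choose $h$ with $\theta h\to\infty$, $h/\ell\to0$ and $h\sqrt{L'}\to0$. Let $\kappa_h(v)=h^{-1}(1-|v|/h)_+$. For $u\in I_\theta$, define
$$M_j^Q(u)=E_Q\{\kappa_h(\xi-u)\,\Pi S^j\}.$$
The integrand is evaluated at $(X,Z)$ and is zero when $s\notin\mathscr S$. Write $P=P_\theta$ and
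$$\gamma_j=f_X(x_*)\,E\{(\epsilon+V)^j\mid X=x_*\}.$$

*Step 1: moments under $P$.* We claim that $M_j^P(u)\to\gamma_j$ uniformly on $I_\theta$ for $j\le k$. Take any sequence $u\in I_\theta$. Fix $\epsilon=t$ and $V$, so that $T=t+V$, and integrate first over $x$.

The integrand vanishes unless $|m(x)-m(u)|\le Ch+|T|/\theta$. By (D.1), this set has length at most $Ch(1+|T|)$. By (D.3), the inner integral is bounded by $C\bar f(t)(1+|T|)^{j+1}$, which is integrable.

For fixed $T$, the points nearest to a solution other than $\xi$ contribute $O(\theta^{-2})$. At the remaining points $|x-\xi|=O(\theta^{-1})=o(h)$. By (D.2), the inner integral tends to $f_X(x_*)\nu_{x_*}(t)T^j$. Dominated convergence proves the claim.

*Step 2: moments under $Q$.* Let $\omega$ be Lipschitz and supported in the interior of $J^+$. Then $\omega(\xi)\Pi S^j$ is a finite sum $\sum_ie_i(z)x^i$, where each $e_i$ is compactly supported and $\int|e_i'|\le C\theta^j\int|\omega'|$. Since $E_Q\{e_i(Z)X^i\}=-\int e_i'F_i^Q$,
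$$|(E_Q-E_P)\{\omega(\xi)\Pi S^j\}|\le C\theta^jd_\theta\int|\omega'|.$$
Take $\omega=\kappa_h(\cdot-u)$, for which $\int|\omega'|=2/h$. Because $\theta h\to\infty$,
$$M_j^Q(u)\to\gamma_j\quad\text{uniformly on }I_\theta,\qquad j<k.\tag{D.4}$$
Next take $\omega=\ell^{-1}\int_{I_\theta}\kappa_h(\cdot-u)\,du$, for which $\int|\omega'|\le2/\ell$. This gives
$$\ell^{-1}\int_{I_\theta}M_k^Q(u)\,du\to\gamma_k.\tag{D.5}$$

*Step 3: choice of $u_\theta$.* Each component $b_i$ of $b=a_\theta-\theta m$ has an $L'$-Lipschitz derivative. We claim that
$$\int_{I_\theta}|(\arctan b_i)'|\le4+3\ell\sqrt{L'}.\tag{D.6}$$
If $b_i'$ has no zero in $I_\theta$, then $\arctan b_i$ is monotone and the bound is clear. Otherwise $|b_i'|\le L'\ell$ on $I_\theta$, and
$$\int_{I_\theta}\frac{b_i'^2}{1+b_i^2}=\big[b_i'\arctan b_i\big]-\int_{I_\theta}b_i''\arctan b_i\le5L'\ell .$$
The Cauchy–Schwarz inequality now gives (D.6).

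By (D.6), the oscillation of $\arctan b_i$ over $[u-h,u+h]\cap I_\theta$ has average $O(h/\ell+h\sqrt{L'})=o(1)$ over $u\in I_\theta$. Thus, for all but a vanishing fraction of $u$, the window lies in $I_\theta$ and all these oscillations are $o(1)$.

Since $M_k^Q\ge0$, (D.5) provides such a point $u=u_\theta$ with
$$M_k^Q(u)\le\gamma_k+o(1).\tag{D.7}$$
Along a subsequence, $b(x)\to c\in\mathscr C_K$ uniformly over $|x-u|\le h$.

*Step 4: horizontal and vertical sections have the same limit.* Define finite measures by
$$G_\theta(\varphi)=E_Q[\kappa_h(X-u)\varphi\{Y-\theta m(X)\}],\qquad \Gamma_\theta(\varphi)=E_Q\{\kappa_h(\xi-u)\Pi\varphi(S)\}.$$
For $r\ge1$,
$$Q\{|Z-\theta m(u)|\le r\}\le Cr/\theta.\tag{D.8}$$
Indeed, this holds under $P$ by (D.1) and (CP), and the two probabilities differ by $O(d_\theta)$.

Choose $R$ with $\Pr(|V|\le R)\ge1/2$. By the independence of $V$,
$$G_\theta([-r,r])\le2h^{-1}Q\{|Z-\theta m(u)|\le C\theta h+r+R\}\le C\{1+r/(\theta h)\}.\tag{D.9}$$
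Along a further subsequence, $G_\theta$ therefore converges vaguely to a finite measure $G$.

Let $\varphi$ be Lipschitz with compact support, and put $\tilde\varphi(t)=E\varphi(t+V)$. This function is continuous and is $O(t^{-2})$ at infinity. By (D.9),
$$E_Q\{\kappa_h(X-u)\varphi(T)\}=G_\theta(\tilde\varphi)\to G(\tilde\varphi).$$
Compare the integrand on the left with that of $\Gamma_\theta(\varphi)$. If either is nonzero, then $|X-\xi|\le C/\theta$ and $|Z-\theta m(u)|\le C\theta h$. By (D.8), this event has probability $O(h)$. By (D.2), the integrands differ on it by $O(\theta^{-1}h^{-2})$. The expectations therefore differ by $O\{(\theta h)^{-1}\}=o(1)$. Hence $\Gamma_\theta$ converges vaguely to the convolution $\Gamma$ of $G$ with the distribution of $V$.

*Step 5: conclusion.* The moments of $\Gamma_\theta$ are the $M_j^Q(u)$. By (D.7), the powers of order below $k$ are uniformly integrable. Thus (D.4) gives $\mu_j(\Gamma)=\gamma_j$ for $0\le j<k$, and (D.7) gives $\mu_k(\Gamma)\le\gamma_k$.

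It follows that $G/f_X(x_*)$ is a probability distribution with a finite $k$th moment. Expanding the moments of the convolution shows that it has the same moments as $\nu_{x_*}$ below order $k$, and no larger moment of order $k$. Finally, $G_\theta$ is a mixture of members of $\mathscr U\{b(x)\}$ over $|x-u|\le h$. Lemma C.1 gives $G/f_X(x_*)\in\mathscr U(c)$, so $c\in\Lambda_k(\nu_{x_*})$. ∎

### D.3. Concluding Theorem 3.1

By Lemma 2.1, for each fixed $D$, with $P_\theta$-probability at least $1-4/D$ every $Q\in\mathscr R_n$ satisfies $d(F^Q,F^{P_\theta})\le(D+4/\alpha)/\sqrt n$. It therefore suffices to consider deterministic sequences $Q_\theta\in H_K$ with $d_\theta=O(n^{-1/2})$.

(a) Take $I_\theta\ni x_0$, with $\ell\to0$ so slowly that $\theta\ell\to\infty$ and $n^{-1/2}=o(\ell\theta^{-k})$. If such $Q_\theta$ existed along a subsequence, Lemma D.1 would produce a point of the empty set $\Lambda_k(\nu_{x_0})$.

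(b) Let $x_\theta\to x_*$ in $J$, and let $b=a_\theta-\theta m$. It suffices to show that a subsequence of $b(x_\theta)$ converges to a point of $\Lambda_k(\nu_{x_*})$.

Choose $\ell$ and $\ell'$ with $\theta\ell\to\infty$, $\ell/\ell'\to0$ and $L'\ell'^2\to0$. Then $d_\theta=O(\theta^{-k-1})=o(\ell\theta^{-k})$. Apply Lemma D.1 to an interval of length $\ell$ containing $x_\theta$, and then to another at distance $\ell'$ from it. This gives points $u$ and $u'$ such that $b(u)\to c\in\Lambda_k(\nu_{x_*})$ and both $b(u)$ and $b(u')$ are bounded.

By the mean value theorem, $b_i'=O(1/\ell'+L'\ell')=O(1/\ell')$ on the first interval. Hence $b(x_\theta)-b(u)=O(\ell/\ell')\to0$. ∎

## Appendix E: Proof of Theorem 3.2

### E.1. A perturbation with vanishing moments

**Lemma E.1.** *Let $\nu=\nu_{x_0}$ be as in (CP), and let $c\in\Lambda_k^\circ(\nu)$. There is a smooth, compactly supported $\rho$ such that $\int t^j\rho(t)\,dt=0$ for $0\le j\le k+1$ and $\nu+\rho$ is nondegenerate with turning points $c$.*

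*Proof.* The vector of the first $k+1$ moments of $\nu$ is interior to $\mathscr M_{k+1}(c)$. Otherwise there would be a separating polynomial of degree at most $k+1$. By Section C.1 its degree would be even, hence at most $k$, contradicting $c\in\Lambda_k^\circ(\nu)$.

Let $\mathscr D$ be the set of vectors of the first $k+1$ moments of those nondegenerate densities with turning points $c$ that equal $\nu$ outside a compact set. This set is convex, so it contains the interior of its closure. It therefore suffices to show that $\bar{\mathscr D}$ contains the moment vector of every elementary distribution.

By moving its endpoints slightly and mollifying, we can approximate the moments of an elementary distribution by those of a smooth, compactly supported density $\varphi\in\mathscr U(c)$.

For large $R$, choose a positive smooth function $\beta$ whose critical points are exactly the $c_i$, all nondegenerate. We can take $\beta=\nu$ outside $[-R,R]$ and $\beta\le2\max\{\nu(-R),\nu(R)\}$ inside. Since $\nu$ has monotone tails and finite moments, $\int(1+|t|^{k+1})\beta\to0$ as $R\to\infty$.

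The density $\beta+(1-\int\beta)\varphi$ has the required form, and its moments tend to those of $\varphi$. ∎

### E.2. The competing distribution

Take $R>R_0$ so that $(-R,R)$ contains the support of $\rho$. For $x\in J^+$, the density $\nu_x+\rho$ is nondegenerate with $K$ modes. This is immediate when $\epsilon$ is independent of $X$. Otherwise it follows from (CP), provided that $J^+$ lies in a small enough neighborhood of $x_0$.

Let $\chi$ be smooth, with $0\le\chi\le1$, supported in the interior of $J^+$ and equal to one near $J$. With $\xi$ and $S$ evaluated at $(x,y)$, define
$$q(x,y)=p_\theta(x,y)+\chi(\xi)f_X(\xi)\rho(S).$$
For each $y$, the added term integrates to zero in $x$.

Put $t=y-\theta m(x)$ and $\tau=1/\theta$. For small $\tau$, the added term vanishes unless $|t|\le R+1$ and $x$ lies in a fixed compact subset of the interior of $J^+$. On this set,
$$\xi=g\{m(x)+\tau t\},\qquad S=t\,m'(\xi)\int_0^1g'\{m(x)+v\tau t\}\,dv .$$
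Thus $q$ is a smooth function of $(x,t,\tau)$ there. At $\tau=0$ it equals $f_X(x)\{\nu_x(t)+\chi(x)\rho(t)\}$, which is positive. So for large $\theta$, $q$ is the density of a distribution $Q_\theta$.

For $x\in J$, the implicit function theorem shows that $q$ has exactly $2K-1$ critical points in $t$. They are nondegenerate and are given by a smooth function $c(x,\tau)$ with $c(x_0,0)=c$. The turning curves $a_\theta=\theta m+c(\cdot,\tau)$ have second derivatives bounded by $\theta\max_J|m''|+C$. They belong to $\mathscr A_K$ by (CL).

### E.3. The divergence

Because its moments vanish, $\rho=\varrho^{(k+2)}$ for a smooth $\varrho$ supported in $[-R,R]$. Put $r(x,y)=\chi(\xi)f_X(\xi)\varrho(S)$. Since $p_\theta$ is bounded below on the support of $r$, we have $|r|\le Cp_\theta$.

As $S$ is affine in $x$,
$$q-p_\theta=\{\theta m'(\xi)\}^{-k-2}\,\partial_x^{k+2}r .$$
Let $\tilde q$ and $\tilde p$ be the densities of $(W,Y)$ under $Q_\theta$ and $P_\theta$. Integration by parts and the Cauchy–Schwarz inequality give
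$$\begin{aligned}(\tilde q-\tilde p)^2(w,y)&\le C\theta^{-2k-4}\Big\{\int p_\theta(x,y)\,|f_U^{(k+2)}(w-x)|\,dx\Big\}^2\\&\le C\theta^{-2k-4}\,\tilde p(w,y)\int p_\theta(x,y)\frac{\{f_U^{(k+2)}(w-x)\}^2}{f_U(w-x)}\,dx .\end{aligned}$$
Divide by $\tilde p$ and integrate. By (CU$_{k+2}$), the $\chi^2$ divergence is $O(\theta^{-2k-4})$. Adding $V$ cannot increase it.

For $n$ observations the divergence is at most $(1+C\theta^{-2k-4})^n-1$. If $n/\theta^{2k+4}\to0$, the total variation distance therefore tends to zero, which gives the remaining assertions. ∎

## Appendix F: Proof of Theorem 3.4

Let $c^0$ be the vector of turning points of $\nu$. In this appendix, constants depend only on $\nu$.

### F.1. Upper bound

The argument for Lemma 3.1(b) shows that $\Lambda_k(\nu)$ shrinks to $\{c^0\}$ as $k\to\infty$. Let $k$ be large and $c\in\Lambda_k(\nu)$. Let $\delta=|c_i-c_i^0|$ be the largest coordinate difference, and put $s=t-(c_i+c_i^0)/2$. Then
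$$-\pi_c(t)\nu'(t)=(s^2-\delta^2/4)\,\omega(s),$$
where $\omega\ge1/C$ on a fixed neighborhood of zero and $|\omega(s)|\le Ce^{-4s^2/A^2}$ for a constant $A$. If $R$ is a polynomial for which $(\pi_cR^2)'$ has degree below $k$, then (C.1) and integration by parts give
$$\frac{\delta^2}4\int\omega R^2\le\int s^2\omega R^2.\tag{F.1}$$

Let $\mathrm T_q$ be the Chebyshev polynomial of odd degree $q$. Put $v=\sqrt q\,s/A$ and $R=\{\mathrm T_q(v/q)/v\}^2$. The degree restriction permits $q\asymp k$.

For $|u|\le1$ we have $|\mathrm T_q(u)|=|\sin(q\arcsin u)|$. For $|u|>1$ we have $|\mathrm T_q(u)|\le(2|u|)^q\le e^{qu^2}$. Therefore $R^2\ge1/16$ for $|v|\le1$, and
$$R^2\le\min(1,v^{-4})\,e^{4s^2/A^2}\quad\text{for all }s.$$
It follows that $\int\omega R^2\ge q^{-1/2}/C-Cq^{-2}$ and $\int s^2|\omega|R^2\le Cq^{-3/2}$. By (F.1), $\delta\le Ck^{-1/2}$.

Part (a) follows from Theorem 3.1(b), applied with the largest even $k$ for which $2k+2\le r$.

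### F.2. Lower bound

Fix small disjoint neighborhoods of the $c_i^0$ on which $|\nu''|$ is bounded below. Put $s=(t-c_1^0)/\varsigma$. As $\nu$ is a finite normal mixture, we can take $\varsigma$ so small that $e^{-s^2/4}\le C|\nu'(t)|$ outside these neighborhoods.

Let $\zeta=2\sqrt k$, and let $R_k$ be the sum of the terms of degree at most $k+1$ in the Hermite expansion of $\cos(\zeta s)$. By (B4), the $j$th coefficient is at most $e^{-\zeta^2/2}\zeta^j/j!$ in absolute value. Since $\zeta^j/\sqrt{j!}\le2^je^{\zeta^2/8}$,
$$|R_k(s)|+|R_k'(s)|\le C\sqrt k\,2^ke^{-3k/2}e^{s^2/4}=o(1)\,e^{s^2/4}\qquad\text{as }k\to\infty.$$

Define $\rho$ by $\rho(-\infty)=0$ and
$$\rho'(t)=\eta\zeta^{-1}e^{-s^2/2}\{\cos(\zeta s)-R_k(s)\}.$$
This derivative is orthogonal to all polynomials of degree at most $k+1$. So $\rho$ vanishes at $+\infty$, and its moments up to order $k$ are zero. For large $k$,
$$|\rho'|\le2\eta\zeta^{-1}e^{-s^2/4},\qquad|\rho''|\le C\eta,\qquad\rho'(c_1^0)\ge\eta/(2\zeta).$$

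Fix $\eta$ so small that $|\rho''|\le|\nu''|/2$ on the neighborhoods. For large $k$ we have $|\rho'|\le|\nu'|/2$ outside them, and $|\rho|\le\nu/2$ everywhere. Thus $\nu+\rho$ is nondegenerate, with one turning point $c_i$ in each neighborhood. Its second derivative is bounded, so $|c_1-c_1^0|\ge k^{-1/2}/C$.

The density $\nu+\rho$ remains in $\mathscr U(c)$ after any small smooth perturbation of integral zero that is supported in a compact interval free of turning points. Such perturbations move the first $k$ moments in every direction, so $c\in\Lambda_k^\circ(\nu)$. Part (b) follows from Theorem 3.2, applied with the smallest even $k\ge r/2$. ∎

## Appendix G: Proofs of Theorems 3.5 and 3.6

### G.1. Linear estimators

We may assume that $U\sim N(0,\sigma^2)$. Put $e(x)=E\psi(W-x,Z)$. The hypothesis and the boundedness of $p_\theta$ give $\|e\|_\infty\le C$ and $E\psi^2(W-x,Z)\le Cn$ for all $x$. Differentiating the normal density gives
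$$|e^{(j)}(x)|=\sigma^{-j}\,\big|E\{\psi(W-x,Z)\,\mathrm{He}_j(U/\sigma)\}\big|\le C\sigma^{-j}\sqrt{n\,j!}.$$
By (B5) with $j=2+\lceil\log n\rceil$, we get $\|e'\|_\infty\le C\sqrt{1+\log n}$.

On the other hand, for each fixed $u$,
$$e(x_0+u/\theta)\to f_X(x_0)\,\nu_{x_0}\{-m'(x_0)u\}.$$
The limit is not constant in $u$, so $\|e'\|_\infty\ge\theta/C$. ∎

### G.2. Rapidly oscillating competitors

Write $\nu=\sum_l\lambda_l\varphi_l$, where $\varphi_l$ is a normal density with mean $t_l$. Choose smooth, nonnegative functions $w_l$ of period one, with disjoint supports and averages $\lambda_l$. Choose a smooth periodic function $b$ equal to $t_l$ on the support of $w_l$. With $\zeta=\theta^{1+\eta/3}$ and $\chi$ as in Section E.2, put
$$q(x,y)=p_\theta(x,y)+\chi(x)f_X(x)\sum_l\{w_l(\zeta x)-\lambda_l\}\,\varphi_l\{y-\theta m(x)\}\ \ge0 .$$
For $x\in J$, the function $q(x,\cdot)$ is a nonnegative multiple of a normal density with mode $\theta m(x)+b(\zeta x)$. The second derivative of this curve is $O(\zeta^2)=o(L)$. After normalization, $q$ therefore belongs to $H_1$.

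For every $j$, the function $w_l-\lambda_l$ is the $j$th derivative of a bounded periodic function. Convolve $q-p_\theta$ with $f_U$ in $x$, and integrate by parts $j$ times. The $L^1$ norm of the result is at most
$$C\zeta^{-j}\sum_l\iiint\Big|\partial_x^j\big[\chi(x)f_X(x)\varphi_l\{y-\theta m(x)\}f_U(w-x)\big]\Big|\,dx\,dw\,dy=O\{(\theta/\zeta)^j\}.$$
This also bounds the effect of the normalization. Since $j$ is arbitrary, the total variation distance between the distributions of the two samples tends to zero. ∎

## References

Abramowitz, M. and Stegun, I. A. (1964). *Handbook of Mathematical Functions*. National Bureau of Standards.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* 83, 1184–1186.

Carroll, R. J. and Li, K.-C. (1992). Measurement error regression with unknown link: dimension reduction and data visualization. *J. Amer. Statist. Assoc.* 87, 1040–1050.

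Chen, Y.-C., Genovese, C. R., Tibshirani, R. J. and Wasserman, L. (2016). Nonparametric modal regression. *Ann. Statist.* 44, 489–514.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16, 1390–1420.

Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. B* 54, 41–81.

Eckle, K., Bissantz, N. and Dette, H. (2017). Multiscale inference for multivariate deconvolution. *Electron. J. Statist.* 11. arXiv:1611.05201.

Einbeck, J. and Tutz, G. (2006). Modelling beyond regression functions: an application of multimodal regression to speed–flow data. *J. Roy. Statist. Soc. C* 55, 461–475.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* 21, 1900–1925.

Gassiat, É. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

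Hartigan, J. A. and Hartigan, P. M. (1985). The dip test of unimodality. *Ann. Statist.* 13, 70–84.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46, 2844–2870.

Johnson, N. L. and Rogers, C. A. (1951). The moment problem for unimodal distributions. *Ann. Math. Statist.* 22, 433–439.

Kolmogorov, A. N. (1949). On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. *Amer. Math. Soc. Translations*, No. 4.

Kulaitis, G., Munk, A. and Werner, F. (2021). What is resolution? A statistical minimax testing perspective on super-resolution microscopy. *Ann. Statist.* 49. arXiv:2005.07450.

Mallows, C. L. (1956). Generalizations of Tchebycheff's inequalities. *J. Roy. Statist. Soc. B* 18, 139–176.

Richter, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Bl. Deutsch. Ges. Versicherungsmath.* 3, 147–162.

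Schmidt-Hieber, J., Munk, A. and Dümbgen, L. (2013). Multiscale methods for shape constraints in deconvolution: confidence statements for qualitative features. *Ann. Statist.* 41, 1299–1328.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18, 4335–4358.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 1981–2007.

Zhou, H. and Huang, X. (2016). Nonparametric modal regression in the presence of measurement error. *Electron. J. Statist.* 10, 3579–3620.
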